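# LEVERAGE-CORRECTED WEIGHTS FOR LEAST SQUARES AND SCAD IN SURVEYS WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression analysis of survey data usually weights each unit by its inverse inclusion probability $1/\pi_i$. We show that the resulting least squares and SCAD estimators can be inconsistent for their census versions when the number of covariates is proportional to the sample size. Among continuous functions of $\pi_i$ and the census leverage $h_i$, only multiples of $(1-h_i)/(\pi_i-h_i)$ give consistency in general. These weights can be estimated from the sample alone by a concave maximization. The population is fixed, and no regression model is assumed. Sampling is Poisson, or simple random within a bounded number of strata. We require each $\pi_i$ to exceed $h_i$ by a fixed margin, the off-diagonal entries of the hat matrix to be $N^{-1/2+o(1)}$ or smaller, and the residuals to be $N^{o(1)}$ or smaller. All standardized census coefficients are then estimated within $N^{-1/2+o(1)}$, and SCAD with unpenalized controls selects a fixed set of strong variables consistently. For Poisson sampling and regular contrasts, we also obtain confidence intervals from explicit bias and variance formulas.

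KEY WORDS: Census Coefficient, Design Consistency, Informative Sampling, Leverage, SCAD, Survey Weights.

## RÉSUMÉ

Lorsque le nombre de covariables est proportionnel à la taille de l'échantillon, les poids $1/\pi_i$ peuvent rendre non convergents les estimateurs des moindres carrés et SCAD. Nous déterminons les poids qui corrigent ce défaut et les estimons à partir du seul échantillon. Les résultats valent pour une population fixe, sous des conditions sur la matrice chapeau et les résidus, avec un plan de Poisson ou un plan aléatoire simple à nombre borné de strates, à taux de sondage non négligeables. Sous le plan de Poisson, nous obtenons aussi des intervalles de confiance pour des contrastes réguliers.

MOTS-CLÉS : Convergence sous le plan; échantillonnage informatif; effet de levier; poids de sondage; SCAD.

## 1. INTRODUCTION

Survey weighting is meant to recover the analysis that a census would have produced. The standard method weights the sample so that its log-likelihood is design-unbiased for the census log-likelihood (Binder 1983). Xu, Chen and Mantel (2010) combined this method with the SCAD penalty of Fan and Li (2001). They obtained selection consistency and remarked that the sample-based estimator approaches its census version. Later work treats tuning (Xu, Chen and Mantel 2013) and longitudinal surveys (Dumitrescu, Qian and Rao 2021).

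This reasoning needs the fitted model to be small relative to the sample. When an analyst adjusts for many covariates, the fit absorbs part of each observation, and the absorbed part differs between units. An unbiased likelihood then need not have a consistent maximizer.

Results for dimension $p$ proportional to sample size $n$ generally rest on a model. Cattaneo, Jansson and Newey (2018) assume an approximately correct linear mean. Kong and Valiant (2018), Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) use Gaussian covariates or covariates generated from independent components. For a fixed matrix, Kunisky (2023) obtains limiting spectra under equal-probability row sampling. The closest work is that of Niu, Liao, Ling and Mahoney (2025), who reduce the bias of an inverted subsampled Gram matrix by a leverage adjustment. Their adjustment is the with-replacement analogue of (2) below. Their guarantees need $n$ of order at least $p\log p$, together with leverage information from the full matrix, which a survey usually lacks.

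In this article, we develop a design-based theory for least squares with $p$ proportional to $n$. We identify the correct weights, estimate them from the sample, and derive confidence intervals. The ratio $p/n$ may be any constant below one, the regression need not be sparse, and the inclusion probabilities may depend on the responses. The sampling fraction is non-negligible, as in Xu, Chen and Mantel (2010). We treat only linear regression and single-stage designs.

Section 2 introduces the weights, and Section 3 states their asymptotic properties. Section 4 shows that other weights fail. Section 5 contains concluding remarks, and the remaining proofs are in the Appendix.

## 2. THE FRAMEWORK OF LEVERAGE-CORRECTED WEIGHTING

### 2.1 Census regression and sample-based SCAD

The population consists of fixed pairs $(y_i,\mathbf x_i)$, $i=1,\ldots,N$. The $N\times p$ matrix $X$ with rows $\mathbf x_i^T$ has rank $p$. Write

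$$\beta_N=(X^TX)^{-1}X^Ty,\qquad e=y-X\beta_N,\qquad H=X(X^TX)^{-1}X^T,\qquad h_i=H_{ii}.$$

A sample $s$ is drawn with inclusion probabilities $\pi_i$ and expected size $n=\sum_i\pi_i$. We observe $(y_i,\mathbf x_i,\pi_i)$ only for $i\in s$. For positive weights $w$, put

$$M_w=\sum_{i\in s}w_i\mathbf x_i\mathbf x_i^T,\qquad \hat\beta_w=M_w^{-1}\sum_{i\in s}w_i\mathbf x_iy_i,\qquad r_i=y_i-\mathbf x_i^T\hat\beta_w.$$

For $i,j\in s$, let $G_{ij}=\mathbf x_i^TM_w^{-1}\mathbf x_j$. The sample leverage of unit $i$ is $\ell_i(w)=w_iG_{ii}$.

For variable selection, we regard $\mathbf x_i$ as controls and add a vector $\mathbf z_i$ of candidates. A sample-based SCAD estimator is a local maximizer of

$$Q_n(\beta,b)=-\frac12\sum_{i\in s}w_i(y_i-\mathbf x_i^T\beta-\mathbf z_i^Tb)^2-N\sum_j\phi_\lambda(|b_j|).\tag{1}$$

The SCAD penalty $\phi_\lambda(t)$ equals $\lambda t$ on $[0,\lambda]$. Its derivative decreases linearly to zero on $[\lambda,a\lambda]$ and vanishes thereafter, where $a>2$ is fixed.

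### 2.2 The corrected weights

If the census leverages were known, we would use

$$w_i^\circ=\frac{1-h_i}{\pi_i-h_i}.\tag{2}$$

With equal probabilities and leverages, this is $(N-p)/(n-p)$, the ratio of residual degrees of freedom. Since $h_i$ depends on unsampled units, we instead define $\hat w$ by

$$(\hat w_i-1)\{1-\ell_i(\hat w)\}=\frac1{\pi_i}-1,\qquad i\in s,\tag{3}$$

where $\hat w_i\ge1$, and $\hat w_i=1$ if $\pi_i=1$.

**Lemma 1.** *Suppose the sampled covariates have rank $p$. Then (3) has at most one solution. Its reciprocals $v_i=1/\hat w_i$, for the units with $\pi_i<1$, maximize the strictly concave function*

$$\log\det\Big(\sum_{i\in s}\frac{\mathbf x_i\mathbf x_i^T}{v_i}\Big)+\sum_{i\in s:\,\pi_i<1}\Big\{\log v_i+\Big(\frac1{\pi_i}-1\Big)\log(1-v_i)\Big\}.$$

*Proof.* Let the columns of $F$ be an orthonormal basis for the orthogonal complement of the sample column space. By the complementary minor identity, the log determinant plus $\sum\log v_i$ equals $\log\det\{F^T\mathrm{diag}(v)F\}$ plus a constant. This is concave, and the remaining terms are strictly concave. The $i$th partial derivative is $(1-\ell_i)/v_i-(\pi_i^{-1}-1)/(1-v_i)$, which vanishes exactly when (3) holds. ∎

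## 3. ASYMPTOTIC PROPERTIES

### 3.1 The sampling scheme and conditions

We consider a sequence of populations with $N\to\infty$. An event holds *with overwhelming probability* if its complement has probability $O(N^{-K})$ for every $K$. We write $A\prec B$ if, for every $\varepsilon>0$, $|A|\le N^\varepsilon B$ with overwhelming probability. For deterministic quantities this means $|A|\le N^{o(1)}B$. All such bounds are uniform in their indices, so polynomially many hold simultaneously.

The design is Poisson sampling with probabilities $\pi_i$, or stratified simple random sampling without replacement with a bounded number of strata. Fix $\eta\in(0,1)$ and $\kappa\in(0,1/2]$, and put $\mu=N^{-\kappa}$. We use the following conditions.

C1. $\pi_i\ge\eta$ and $h_i\le(1-\eta)\pi_i$ for all $i$.

C2. $\max_{i\ne j}|H_{ij}|\prec\mu$.

C3. $\max_i|e_i|\prec1$.

C1 implies $p\le(1-\eta)n$. When the ratios $h_i/\pi_i$ are equal, its second part is equivalent to this inequality. The limit $p/n<1$ cannot be improved for weighted least squares, since $M_w$ is singular when $|s|<p$.

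C2 excludes indicators of very small groups. It holds with $\kappa=1/2$, in probability, if the rows are independent, their unit linear combinations have uniformly bounded moments of each order, and $\lambda_{\min}(X^TX/N)$ is bounded below. To see this, write $H_{ij}=(1-h_i)\mathbf x_i^Tv$ with $v=(X^TX-\mathbf x_i\mathbf x_i^T)^{-1}\mathbf x_j$. The vector $v$ is independent of $\mathbf x_i$, and $(1-h_i)\|v\|^2\le1/\lambda_{\min}(X^TX)$.

### 3.2 Estimation and selection consistency

For a nonrandom contrast $c$, let $\|c\|_*=\{Nc^T(X^TX)^{-1}c\}^{1/2}$. Let $\tilde y$ be any second response satisfying C3, with census residuals $\tilde e$ and sample residuals $\tilde r$.

**Theorem 1.** *Assume C1–C3.*

*(a) For $w=w^\circ$, the matrix $M_w$ is invertible with overwhelming probability, and*

$$|c^T(\hat\beta_w-\beta_N)|\prec\mu\|c\|_*,\qquad \frac1N\Big|\sum_{i\in s}w_ir_i\tilde r_i-\sum_{i=1}^Ne_i\tilde e_i\Big|\prec\mu.\tag{4}$$

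*(b) If $\kappa>1/3$, then (3) has a solution with overwhelming probability, and $\max_{i\in s}|\hat w_i-w_i^\circ|\prec N^{1/2}\mu^2$. The bounds (4) hold for $\hat w$ with $N^{1/2}\mu^2$ in place of $\mu$. In particular, the rate is $N^{-1/2}$ when $\kappa=1/2$.*

**Remark 1.** The first bound covers all $p$ coefficients simultaneously. The second says that the corrected weights reproduce the census likelihood after the controls have been profiled out, which is what variable selection needs.

Let $E_z$ be the matrix of census residuals of the candidates on $X$. Put $\Sigma=E_z^TE_z/N$ and $\varsigma=E_z^Te/N$.

**Corollary 1.** *Assume C1–C3 with $\kappa=1/2$, and suppose there are at most polynomially many candidates, satisfying C3 uniformly. Let $b^*$ have support $\mathcal A$ of fixed size, with*

$$\eta\le|b_j^*|\le\eta^{-1}\ \ (j\in\mathcal A),\qquad\lambda_{\min}(\Sigma_{\mathcal{AA}})\ge\eta,\qquad\|\varsigma-\Sigma b^*\|_\infty\prec N^{-1/2}.$$

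*Suppose $\lambda\to0$ and $N^{1/2-\varepsilon}\lambda\to\infty$ for some $\varepsilon>0$. Compute $\hat w$ from the controls. With overwhelming probability, (1) has a local maximizer whose component $\hat b$ has support $\mathcal A$. It equals the weighted least squares fit on the controls and $\mathcal A$, and $\|\hat b-b^*\|\prec N^{-1/2}$.*

*Proof.* Profiling out $\beta$ in (1) and dividing by $N$ gives $\hat\varsigma^Tb-b^T\hat\Sigma b/2-\sum_j\phi_\lambda(|b_j|)$, up to a constant. By Theorem 1, all entries of $\hat\Sigma-\Sigma$ and $\hat\varsigma-\varsigma$ are $\prec N^{-1/2}$.

Take $\hat b_{\mathcal A}=\hat\Sigma_{\mathcal{AA}}^{-1}\hat\varsigma_{\mathcal A}$ and set the other entries to zero. Then $\|\hat b-b^*\|$ and $\|\hat\varsigma-\hat\Sigma\hat b\|_\infty$ are $\prec N^{-1/2}$, so the latter is below $\lambda$. Near $\hat b$ the penalty is a constant plus $\lambda\sum_{j\notin\mathcal A}|b_j|$. The objective is therefore locally concave, and $\hat b$ satisfies its optimality conditions. ∎

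### 3.3 Confidence intervals

Let $\alpha_i^\circ=c^T(X^TX)^{-1}\mathbf x_i$ for a nonzero contrast $c$. We add a condition that prevents a few units from dominating the contrast and prevents its variance from degenerating.

C4. $\|\alpha^\circ\|_\infty\prec N^{-1/2}\|\alpha^\circ\|$, $\ \sum_i(\alpha_i^\circ e_i)^2\ge\eta\|\alpha^\circ\|^2$, and $\pi_i\le1-\eta$ for all $i$.

Products and powers of vectors are taken entrywise. At $w=\hat w$, define the following quantities indexed by $s$:

$$\alpha_i=c^TM_w^{-1}\mathbf x_i,\qquad u=\alpha r,\qquad\Omega=\mathrm{diag}\Big\{\frac{(1-\pi_i)w_i^2}{(1-\ell_i)^2}\Big\},$$

$$T_{ij}=G_{ij}^2\,1(i\ne j),\qquad\Gamma_{ij}=G_{ij}^3\,1(i\ne j),\qquad R=(I+\Omega T)^{-1}\Omega,\qquad k=u-TRu.$$

The bias and variance estimates are

$$\hat B=\alpha^T\Omega\Gamma\Omega r,\qquad\hat V=k^T\Omega k+(\alpha^2)^TR\,r^2+u^TRu-2u^T\Omega u.\tag{5}$$

**Theorem 2.** *Under Poisson sampling and C1–C4 with $\kappa=1/2$,*

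$$\frac{c^T\hat\beta_{\hat w}-\hat B-c^T\beta_N}{\hat V^{1/2}}\to_d N(0,1).$$

*Moreover, $\hat V/v_N\to_p1$ for a deterministic sequence $v_N=N^{-1+o(1)}\|c\|_*^2$.*

**Remark 2.** If $T$ is replaced by zero, $\hat V$ becomes the delete-one jackknife expression $u^T\Omega u$. Inverting a matrix of squared projection entries to estimate a variance goes back to Hartley, Rao and Kiefer (1969), and is also used by Cattaneo, Jansson and Newey (2018). Here all the randomness comes from the design.

## 4. THE FAILURE OF OTHER WEIGHTS

**Theorem 3.** *Let $v(\pi,h)$ be positive and continuous on $\{0\le h<\pi\le1\}$, and use the weights $w_i=v(\pi_i,h_i)$. Then $c^T(\hat\beta_w-\beta_N)/\|c\|_*\to_p0$ for all sequences of contrasts, populations and Poisson designs satisfying C1–C3, with $\kappa=1/2$ and some $\eta>0$, if and only if $v$ is a constant multiple of $(1-h)/(\pi-h)$.*

*Proof.* Sufficiency follows from Theorem 1(a).

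For necessity, take two strata of size $N/2$ and constants $0\le h^{(t)}<\pi^{(t)}\le1$, $t=1,2$. Choose an orthogonal matrix of order $N/2$ with two properties. Its first column has entries $\prec N^{-1/2}$, and the projection onto its next $\lfloor h^{(t)}N/2\rfloor$ columns differs entrywise from $h^{(t)}I$ by $\prec N^{-1/2}$. A uniformly random orthogonal matrix has both properties, by concentration of beta variables and polarization.

In stratum $t$, use the latter columns as controls, extended by zero outside that stratum, and sample with probability $\pi^{(t)}$. In both strata, let a further covariate $z$ be $\sqrt{N/2}$ times the first column. Set $y=z$ in stratum 1 and $y=-z$ in stratum 2. Then C1–C3 hold, the census coefficient of $z$ is zero, and its contrast has $\|c\|_*=1$.

Apply Theorem 1(a) within each stratum to the regression of $z$ on the controls. With weights $v$, its residual sum of squares is $\{m_t+o_p(1)\}N/2$, where

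$$m_t=v(\pi^{(t)},h^{(t)})\,\frac{\pi^{(t)}-h^{(t)}}{1-h^{(t)}}.$$

The sample coefficient of $z$ therefore converges to $(m_1-m_2)/(m_1+m_2)$. Consistency forces $m_1=m_2$ for every choice of the two pairs. ∎

For example, take $\pi^{(1)}=\pi^{(2)}=1/2$, $h^{(1)}=0$ and $h^{(2)}=1/3$. The usual weights $1/\pi_i$ give the limit $1/3$, although the design is self-weighting and the census coefficient is zero.

Now let $z$ be the only candidate in (1), and let $\lambda\to0$. The penalty has slope at most $\lambda$, so every local maximizer with the usual weights has $\hat b\to_p1/3$. Thus sample-based SCAD selects a variable that census SCAD excludes.

## 5. CONCLUDING REMARKS

When the number of covariates is comparable to the sample size, the correct survey weight depends on the regression being fitted as well as on the design. Under C1–C3 with $\kappa>1/3$, equation (3) finds that weight without any data on unsampled units. With $\kappa=1/2$ and the further conditions above, it yields consistent SCAD selection and valid confidence intervals.

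Logistic regression, clustered designs and vanishing sampling fractions are not covered. The results are asymptotic, and their finite-sample accuracy has not been studied here.

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

### A.1 Preliminaries

It suffices to treat Poisson sampling. The stratified design is a Poisson design conditioned on an event of probability at least a fixed negative power of $N$, and such conditioning preserves $\prec$ bounds.

Put $\nu=N^{-1/2}$. Divide the responses by $\sqrt N$ and scale $c$ so that $\|\alpha^\circ\|=1$. Then $\|e\|_\infty\prec\nu$. Define

$$\theta=c^T(\hat\beta_w-\beta_N),\qquad\Lambda=c^TM_w^{-1}c,\qquad S=\sum_{i\in s}w_ir_i\tilde r_i.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. From now on $O(b)$ denotes a quantity with norm $\prec b$, while $O_F$ and $O_\infty$ refer to the Frobenius and maximum norms. Constants $C$ do not depend on $N$. The entrywise matrix product satisfies $\|A\circ B\|\le\|A\|\|B\|$.

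We use Bernstein's inequality for martingales (Freedman 1975; van de Geer 1995 in continuous time) in the following form. If the jumps are $\prec b$ and the predictable quadratic variation is $\prec b^2$, then the maximal displacement is $\prec b$.

Writing $\partial_j=\partial/\partial w_j$, we have

$$\begin{gathered}\partial_jG_{il}=-G_{ij}G_{jl},\qquad\partial_j\alpha_i=-G_{ij}\alpha_j,\qquad\partial_jr_i=-G_{ij}r_j,\\ \partial_j\theta=\alpha_jr_j,\qquad\partial_j\Lambda=-\alpha_j^2,\qquad\partial_jS=r_j\tilde r_j.\end{gathered}\tag{6}$$

With $W=\mathrm{diag}(w)$, the matrix $W^{1/2}GW^{1/2}$ is a projection. If all $w_i\ge1$, it follows that $0\preceq G\preceq I$, $\sum_jG_{ij}^2\le1$ and $\|T\|\le1$. Also $\|\alpha\|^2\le\Lambda$. Integrating (6) along a segment gives the following perturbation bound.

**(P)** Suppose $w,w'\ge1$ and $\|w'-w\|_\infty\le\rho\le1$. If $\alpha,r,\tilde r$ are $O(1)$ at $w$, then each of $G,\alpha,r,\theta,\Lambda,S$ changes by $O(\rho)$.

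### A.2 Proof of Theorem 1(a)

We prove a stronger statement.

**Lemma 2.** *Under C1–C3, at $w=w^\circ$ we have $\|\alpha\|,\|r\|\prec1$, and each of*

$$\max_{i\ne j}|G_{ij}|,\qquad\max_i|\ell_i-h_i/\pi_i|,\qquad\|r\|_\infty,\qquad|\theta|,\qquad|S-e^T\tilde e|$$

*is $\prec\mu$. If $\|\alpha^\circ\|_\infty\prec\nu$, the same holds for $\|\alpha\|_\infty$ and $|\Lambda-1|$.*

The proof deletes units from the census while raising the remaining weights. Related martingales for inverse matrices appear in Dereziński and Warmuth (2018) and Bravo-Hermsdorff and Gunderson (2019). Following an inverse along a random flow is also the method of von Soosten and Warzel (2019).

*Proof.* Start at time 0 with all units present and all weights equal to one. Delete unit $j$ at an independent exponential time with rate $\gamma_j=\log(1/\pi_j)$. The survivors at time 1 form the Poisson sample. Between deletions, let

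$$\frac{dw_j}{dt}=\gamma_jq_j,\qquad q_j=\frac{w_j}{1-\ell_j}.$$

Stop at time 1, or earlier if some $\ell_j\ge1-\eta/2$. Until then $1\le w_j\le q_j\le C$, and every deletion leaves $M_w$ invertible.

By the Sherman–Morrison formula, deleting $j$ changes each quantity in (6) by exactly $-q_j$ times its derivative in $w_j$. The growth of $w_j$ compensates this jump. Hence $\theta,\Lambda,S$ are martingales up to the stopping time.

*Entrywise bounds.* Let $\varphi$ be $\alpha$, $r$ or $\tilde r$. For even $d$, put $\Phi=\sum_i\varphi_i^d$, summed over survivors. For $j\ne i$, the compensated jump $q_jG_{ij}\varphi_j$ contributes at most

$$C_d\{\varphi_i^{d-2}G_{ij}^2\varphi_j^2+G_{ij}^d\varphi_j^d\}\le C_d'G_{ij}^2(\varphi_i^d+\varphi_j^d)$$

to the drift of $\varphi_i^d$. The growth of $w_i$ shrinks $|\varphi_i|$, and deleting $i$ removes its term. Since the row and column sums of $(G_{ij}^2)$ are at most one, the drift of $\Phi$ is at most $2C_d'\Phi$.

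Apply the maximal inequality to the supermartingale $e^{-2C_d't}\Phi$, with $d$ arbitrarily large. This gives

$$\sup_t\|\varphi(t)\|_\infty\prec\|\varphi(0)\|_\infty.$$

The same argument applies to $\varphi_i=G_{il}$ over survivors $i\ne l$, with $\Phi$ set to zero when $l$ is deleted. The growth of $w_l$ only shrinks these entries. Thus, throughout the process, off-diagonal entries of $G$ are $\prec\mu$ and residuals are $\prec\nu$.

Similarly, $\sum_j\alpha_j^2\le\Lambda$ shows that the drift of $\Lambda^d$ is at most $C_d\Lambda^d$. Hence $\sup_t\Lambda\prec1$. Bernstein's inequality now gives $\theta=O(\nu)$ and $S-e^T\tilde e=O(\nu)$. If $\|\alpha^\circ\|_\infty\prec\nu$, it also gives $\Lambda-1=O(\nu)$.

*Leverages.* While $i$ survives, $g=G_{ii}$ and $w=w_i$ satisfy

$$dw=\frac{\gamma_iw}{1-wg}\,dt,\qquad dg=-\frac{\gamma_iwg^2}{1-wg}\,dt+d\mathcal M_i.$$

Here $\mathcal M_i$ consists of the compensated jumps $q_jG_{ij}^2$, $j\ne i$. Since $\sum_{j\ne i}G_{ij}^4\prec\mu^2$, we have $\sup_t|\mathcal M_i|\prec\mu$. Without $\mathcal M_i$, the solution from $(w,g)=(1,h_i)$ is

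$$w=\frac{1-h_i}{\pi_i^t-h_i},\qquad wg=\frac{h_i}{\pi_i^t}\le1-\eta.$$

The vector field is Lipschitz on $\{1\le w\le C,\ 0\le wg\le1-\eta/2\}$. By Gronwall's inequality, the process stays within $O(\mu)$ of this solution, up to and including the stopping time. Early stopping is therefore excluded with overwhelming probability, and $w(1)=w^\circ+O_\infty(\mu)$. Apply (P). ∎

### A.3 Proof of Theorem 1(b)

Equation (3) says that $\Xi_i(w)=1/\pi_i$, where

$$\Xi_i(w)=1+(w_i-1)(1-\ell_i)=w_i\{1-(w_i-1)G_{ii}\}.$$

By (6), the Jacobian of $\Xi$ is $J=D(I+\Omega T)$, with diagonal matrices

$$D_{ii}=(1-\ell_i)\{1-(w_i-1)G_{ii}\},\qquad\Omega_{ii}=\frac{w_i(w_i-1)}{D_{ii}}=\frac{\Xi_i(\Xi_i-1)}{D_{ii}^2}.\tag{7}$$

At a solution, this $\Omega$ agrees with that of Section 3.3.

Suppose $1\le w_i\le C$ and $\ell_i\le1-\eta/2$. The entrywise square of the projection $I-W^{1/2}GW^{1/2}$ is positive semidefinite. Therefore $T\succeq-\mathrm{diag}\{(1-\ell_i)^2/w_i^2\}$, which gives

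$$I+\Omega^{1/2}T\Omega^{1/2}\succeq W^{-1}.$$

It follows that $R=\Omega^{1/2}(I+\Omega^{1/2}T\Omega^{1/2})^{-1}\Omega^{1/2}$ is bounded. So are $L=(I+\Omega T)^{-1}=I-RT$ and $J^{-1}$. If $t_*$ is the largest Euclidean norm of a row of $T$, reading $Jx=b$ row by row gives

$$\|J^{-1}b\|_\infty\le C(\|b\|_\infty+t_*\|b\|).\tag{8}$$

At $w^\circ$, each off-diagonal row of $G$ has $\ell_4$ norm $\prec\mu^{1/2}$. By (P), this remains true when $w\ge1$ and $\|w-w^\circ\|_\infty\le\mu^{1/2}$. In that region $t_*\prec\mu$ and $\ell_i\le1-\eta/2$.

Lemma 2 shows that $b=\pi^{-1}-\Xi(w^\circ)$ is $O_\infty(\mu)$. Solve $dw/dt=J(w)^{-1}b$ from $w^\circ$. Along the solution, $\Xi(w)=(1-t)\Xi(w^\circ)+t\pi^{-1}\ge1$, so $w\ge1$. By (8), the speed is $O_\infty(N^{1/2}\mu^2)$.

Since $\kappa>1/3$, this is smaller than $\mu^{1/2}$ by a power of $N$. The solution therefore stays in the region until $t=1$, when it solves (3). By (P), all bounds of Lemma 2 hold at $\hat w$ with $N^{1/2}\mu^2$ in place of $\mu$. ∎

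### A.4 The effect of revealing one unit

Assume now the conditions of Theorem 2, so $\mu=\nu$. We reveal the sampling indicators one at a time, in an independent random order. Units in the unrevealed set $U$ are treated as having inclusion probability one, and (3) is solved at every step. Each such design satisfies C1, so A.2 and A.3 apply.

Let $m\in U$, so that $w_m=1$ and $\Omega_{mm}=0$. Revealing $m$ replaces $\Xi_m=1$ by $\xi\in\{0,1/\pi_m\}$, where $\xi=0$ means deletion. Both values have probability at least $\eta$. Hence the bounds of A.3 hold, with overwhelming probability, at every step and for every possible next step.

Let $\Delta$ denote the resulting change, and let $\mathbb E$ average over $\xi$ only. Put

$$\tau=\frac{\xi-1}{1-G_{mm}},\qquad\sigma^2=\mathbb E\tau^2,\qquad f_i=G_{im}1(i\ne m),\qquad\langle g\rangle=\sum_if_i^2g_i.$$

Then $\mathbb E\tau=0$ and $\sigma^2\ge\eta$. The vectors $f,\alpha,r$ are $O(1)$ and $O_\infty(\nu)$. Also $T=O_F(1)$, $\Gamma=O_F(\nu)$ and $k_m=u_m-\langle Ru\rangle=O(\nu^2)$.

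Write $Y_m=\bar O(b)$ if $N^{-1}\sum_{m\in U}\max_\xi\|Y_m\|^2\prec b^2$. The vectors $f$ are columns of a matrix of norm at most one. For any matrix or row vector $A$ not depending on $m$, it follows that

$$Af=\bar O(\nu\|A\|_F).\tag{9}$$

In particular, $T(f\varphi)=\bar O(\nu^2)$ if $\varphi=O_\infty(\nu)$ does not depend on $m$.

**Lemma 3.** *We have*

$$\Delta(\theta-\hat B)=\tau k_m+\bar O(\nu^3),\qquad\mathbb E\Delta(\theta-\hat B)=\bar O(\nu^4),$$

$$\Delta\hat V=\bar O(\nu^4),\qquad\mathbb E\Delta\hat V=\sigma^2k_m^2+\bar O(\nu^5).$$

*Proof.* **Step 1: the weights.** Let $w'$ be the new solution, with $w_m'=0$ if $\xi=0$. Let $w''$ be $w'$ with its $m$th entry reset to one. Primes on other quantities indicate the weights used.

Passing from $w''$ to $w'$ is a rank-one update. Put

$$\rho=\{1+(w_m'-1)G_{mm}''\}^{-1},\qquad\tau''=(w_m'-1)\rho.$$

The equation $\Xi_m(w')=\xi$ gives $\tau''=(\xi-1)/(1-G_{mm}'')$. On indices other than $m$,

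$$G'=G''-\tau''f''f''^T,\qquad\varphi'=\varphi''-\tau''\varphi_m''f''\quad(\varphi=\alpha,r).$$

Also $\theta'=\theta''+\tau''\alpha_m''r_m''$. The update multiplies $\alpha_m$, $r_m$ and the $m$th row of $G$ by $\rho$.

Put $\delta=w''-w$. The equations for the other units give

$$\Xi(w'')-\Xi(w)=-\tau''w''(w''-1)f''^2.$$

The right side is $O(\nu)$ and $O_\infty(\nu^2)$. By A.3, $\delta=O_\infty(\nu)$. Thus the average Jacobian on the segment is $J+O(\nu)$, and its off-diagonal rows are $O(\nu)$. As in (8), we get $\delta=O(\nu)$ and $\delta=O_\infty(\nu^2)$.

By (P), the average Jacobian is then $J+O(\nu^2)$, while $f''=f+O(\nu^2)$ and $\tau''=\tau+O(\nu^2)$. Hence

$$\delta=-\tau Rf^2+O(\nu^3),\qquad\mathbb E\delta=O(\nu^3).\tag{10}$$

Taylor expansion of (6) gives

$$\begin{gathered}G''-G=-G\,\mathrm{diag}(\delta)G+O_F(\nu^3),\\ \varphi''-\varphi=-G(\delta\varphi)+O(\nu^4),\qquad\theta''-\theta=u^T\delta+O(\nu^4).\end{gathered}\tag{11}$$

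Finally, (7) gives $D_{mm}'=\rho^2(1-G_{mm}'')$. Therefore

$$\rho^4\Omega_{mm}'=\chi+O(\nu^2),\qquad\chi=\frac{\xi(\xi-1)}{(1-G_{mm})^2},\qquad\mathbb E\chi=\sigma^2.\tag{12}$$

**Step 2: changes away from $m$.** In this step all indices differ from $m$. A coefficient $O(\nu^2)$ in front of a vector is a scalar. For $\varphi=\alpha,r$, Step 1 gives

$$\Delta\varphi=-\tau\varphi_mf+O(\nu^2),\qquad\mathbb E\Delta\varphi=O(\nu^2)f+O(\nu^3).\tag{13}$$

It also gives $\Delta G=-\tau ff^T+F$, where $F=O(\nu^2)$, $F=O_F(\nu)$ and $\mathbb EF=O_F(\nu^2)$.

The changes in $w_i$ and $G_{ii}$ are $O(\nu^2)$ and have means $O(\nu^3)$. Since $\Omega_{ii}$ is a smooth function of these two numbers,

$$\Delta\Omega=O(\nu^2),\qquad\mathbb E\Delta\Omega=O(\nu^3).\tag{14}$$

We have $\Delta G\circ\Delta G=\tau^2f^2(f^2)^T+O_F(\nu^3)$. Expanding the entrywise square and cube yields

$$\Delta T=O(\nu^2),\qquad\mathbb E\Delta T=\sigma^2f^2(f^2)^T+O(\nu^3),\tag{15}$$

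$$\Delta\Gamma=3T\circ\Delta G+O(\nu^4)=-3\tau\,\mathrm{diag}(f)T\,\mathrm{diag}(f)+O(\nu^3),\qquad\mathbb E\Delta\Gamma=O(\nu^4).\tag{16}$$

**Step 3: the estimator.** By (10) and (11), $\varphi_m''=\varphi_m+\tau(f\varphi)^TRf^2+O(\nu^4)$. Consequently

$$\Delta\theta=\tau k_m+\tau^2(r_mf\alpha+\alpha_mfr)^TRf^2+O(\nu^4).$$

Use $R=\Omega-\Omega TR$ and (9). With $b_m=(r_m\alpha+\alpha_mr)^T\Omega f^3=O(\nu^3)$, we obtain

$$\Delta\theta=\tau k_m+\tau^2b_m+\bar O(\nu^4).$$

By (12), the new terms of $\hat B$ involving index $m$ sum to $\chi b_m+O(\nu^4)$. For the other terms, write $\hat B=a^T\Gamma b$ with $a=\Omega\alpha$ and $b=\Omega r$. By (13) and (14),

$$\Delta a=O(\nu)\Omega f+O(\nu^2),\qquad\mathbb E\Delta a=O(\nu^2)\Omega f+O(\nu^3),$$

where the coefficients of $\Omega f$ are scalars. The same holds for $b$.

By (9) and (16), the three terms of $\Delta(a^T\Gamma b)$ containing one increment are $\bar O(\nu^3)$ and have means $\bar O(\nu^4)$. The vectors $\Gamma\Delta b$, $(\Delta\Gamma)a$ and $(\Delta\Gamma)b$ are $\bar O(\nu^3)$. Since $\Delta a,\Delta b=O(\nu)$ and $\Delta\Gamma=O(\nu^2)$, all terms with two or three increments are $\bar O(\nu^4)$.

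Thus $\Delta\hat B=\bar O(\nu^3)$ and $\mathbb E\Delta\hat B=\sigma^2b_m+\bar O(\nu^4)$. The first two assertions follow.

**Step 4: the variance estimate.** Now let $a,b\in\{\alpha^2,u,r^2\}$. Write $a=\varphi\psi$ with $\varphi,\psi\in\{\alpha,r\}$. Away from $m$, (13) gives

$$\Delta a=-\tau f(\varphi_m\psi+\psi_m\varphi)+O(\nu^3)=O(\nu^2),$$

$$\mathbb E\Delta a=\sigma^2a_mf^2+O(\nu^2)f\varphi+O(\nu^2)f\psi+O(\nu^4).$$

For any vector $g=O(\nu)$ not depending on $m$, (9) therefore yields

$$g^T\Delta a=\bar O(\nu^4),\qquad g^T\mathbb E\Delta a=\sigma^2a_m\langle g\rangle+\bar O(\nu^5),\qquad T\Omega\Delta a=\bar O(\nu^3).\tag{17}$$

Consider $\Psi_\zeta(a,b)=a^TR_\zeta b$, where $R_\zeta=\zeta L_\zeta\Omega$ and $L_\zeta=(I+\zeta\Omega T)^{-1}$. These matrices are bounded for complex $\zeta$ in a fixed small disc about 1. Put $A=R_\zeta a$ and $B=R_\zeta b$.

First omit index $m$. The resolvent identity, (14) and (15) give

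$$\Delta R_\zeta=\zeta L_\zeta(\Delta\Omega)L_\zeta^T-R_\zeta(\Delta T)R_\zeta+O(\nu^4).$$

The corresponding change in $\Psi_\zeta$ is

$$B^T\Delta a+A^T\Delta b+\Delta a^TR_\zeta\Delta b-A^T(\Delta T)B+\zeta a^TL_\zeta(\Delta\Omega)L_\zeta^Tb+O(\nu^5).$$

Since $R_\zeta=\zeta\Omega-\zeta R_\zeta T\Omega$, (17) allows us to replace $R_\zeta$ by $\zeta\Omega$ in the third term, at cost $\bar O(\nu^5)$. By the Schur complement formula and (12), restoring index $m$ adds

$$\zeta\chi(a_m-\langle A\rangle)(b_m-\langle B\rangle)+O(\nu^5).$$

Every term is $\bar O(\nu^4)$. Taking means with (14), (15) and (17) gives

$$\begin{aligned}\mathbb E\Delta\Psi_\zeta(a,b)={}&\sigma^2a_mb_m+(\zeta-1)\sigma^2(a_m-\langle A\rangle)(b_m-\langle B\rangle)\\&+\zeta\,\mathbb E(\Delta a^T\Omega\Delta b)+\bar O(\nu^5).\end{aligned}\tag{18}$$

The bounds are uniform in $\zeta$, so Cauchy's formula permits differentiation at $\zeta=1$. The derivative of $\Psi_\zeta(u,u)$ there is $k^T\Omega k$.

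Put $P_1=\mathbb E(\Delta u^T\Omega\Delta u)$ and $P_2=\sigma^2u_m\langle\Omega u\rangle$. The expansion of $\Delta a$ shows that $\mathbb E\{\Delta(\alpha^2)^T\Omega\Delta(r^2)\}=4P_2+O(\nu^5)$. The mean changes are therefore as follows, up to $\bar O(\nu^5)$.

| Quantity | Mean change |
|---|---|
| $k^T\Omega k$ | $\sigma^2k_m^2+P_1$ |
| $(\alpha^2)^TR\,r^2$ | $\sigma^2u_m^2+4P_2$ |
| $u^TRu$ | $\sigma^2u_m^2+P_1$ |
| $u^T\Omega u$ | $\sigma^2u_m^2+P_1+2P_2$ |

The first three rows come from (18). The last follows directly from (12), (14) and (17), which also show that $\Delta(u^T\Omega u)=\bar O(\nu^4)$. In the combination (5), everything cancels except $\sigma^2k_m^2$. ∎

### A.5 Proof of Theorem 2

Reveal the units at independent uniform times in $[0,1]$. Initially $\theta=\hat B=\hat V=0$. After $j$ steps, the next unit is uniform on the $N-j$ unrevealed units. Exceptional events are handled by stopping before the first step at which the bounds of A.4 fail.

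For increments that are $\bar O(b)$, the conditional absolute means sum to

$$O\Big(b\sum_{j<N}\{N/(N-j)\}^{1/2}\Big)=O(Nb).$$

Their conditional second moments sum to $O(Nb^2)$, since logarithms are absorbed in $\prec$.

Let $\mathcal M_j$ be the martingale with increments $\tau k_m$, and let $A_j$ be its predictable quadratic variation. Lemma 3 and Bernstein's inequality give, uniformly in $j$,

$$\theta_j-\hat B_j=\mathcal M_j+O(\nu^2),\qquad\hat V_j=A_j+O(\nu^3).\tag{19}$$

*Concentration of $A_N$.* Consider $\hat V$ at time $1-\nu$, truncated to $[-1,1]$ and set to zero if undefined. It is a function of independent unit states. The Efron–Stein inequality bounds its variance by the sum of the expected squared changes caused by making each unit unrevealed. A unit is unrevealed with probability $\nu$, so this sum is at most

$$\nu^{-1}E\sum_{m\in U}\mathbb E(\Delta\hat V)^2\prec\nu^{-1}N\nu^8=\nu^5.$$

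Only $O(N\nu)$ steps remain after this time, and each adds $O(\nu^4)$ to $A_j$. By (19), there is a deterministic $v_N\prec\nu^2$ such that

$$A_N-v_N=O_p(N^\varepsilon\nu^{5/2})\quad\text{for every }\varepsilon>0.\tag{20}$$

*A lower bound.* Fix $0<\varepsilon<1/4$, put $t=N^{-\varepsilon}$, and consider the steps $j\le tN$. At most $tN$ weights differ from one. The normal equations and A.3, with $\tilde y=y$, give

$$\sum_{i\in s}w_i(\alpha_i-\alpha_i^\circ)^2=\Lambda-2+\sum_{i\in s}w_i(\alpha_i^\circ)^2=O(t),$$

$$\sum_{i\in s}w_i(r_i-e_i)^2=\sum_{i\in s}w_ie_i^2-S=O(t).$$

Since $\Omega$ vanishes on $U$, we also have $\|TRu\|\le C\|\Omega^{1/2}u\|\prec\nu t^{1/2}$. Thus $k=\alpha^\circ e+O(\nu t^{1/2})$ on $U$.

By C4, $\sum_{m\in U}k_m^2\ge\eta\nu^2/2$ at each of these steps, with overwhelming probability. Hence $A_N\ge\eta^2t\nu^2/3$. As $\varepsilon$ is arbitrary, (20) shows that $v_N=N^{-1+o(1)}$ and $A_N/v_N\to_p1$.

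The increments of $\mathcal M$ are $O(\nu^2)$, so the conditional Lindeberg condition holds. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $\mathcal M_N/v_N^{1/2}\to_dN(0,1)$. Equation (19) and the original scaling complete the proof. ∎

## REFERENCES

Binder, D.A. (1983). "On the variances of asymptotically normal estimators from complex surveys". *Int. Statist. Rev.*, **51**, 279-292.

Bravo-Hermsdorff, G. and Gunderson, L.M. (2019). "A unifying framework for spectrum-preserving graph sparsification and coarsening". *Advances in Neural Information Processing Systems*, **32**.

Cattaneo, M.D., Jansson, M. and Newey, W.K. (2018). "Inference in linear regression models with many covariates and heteroscedasticity". *J. Amer. Statist. Assoc.*, **113**, 1350-1361.

Celentano, M. and Wainwright, M.J. (2023). "Challenges of the inconsistency regime: novel debiasing methods for missing data models". arXiv preprint.

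Chen, X., Liu, L. and Mukherjee, R. (2024). "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics". arXiv:2408.06103.

Dereziński, M. and Warmuth, M.K. (2018). "Reverse iterative volume sampling for linear regression". *J. Mach. Learn. Res.*, **19**.

Dumitrescu, L., Qian, W. and Rao, J.N.K. (2021). "Variable selection for longitudinal survey data". arXiv:2105.00504.

Fan, J. and Li, R. (2001). "Variable selection via nonconcave penalized likelihood and its oracle properties". *J. Amer. Statist. Assoc.*, **96**, 1348-1360.

Freedman, D.A. (1975). "On tail probabilities for martingales". *Ann. Probab.*, **3**, 100-118.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hartley, H.O., Rao, J.N.K. and Kiefer, G. (1969). "Variance estimation with one unit per stratum". *J. Amer. Statist. Assoc.*, **64**, 841-851.

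Kong, W. and Valiant, G. (2018). "Estimating learnability in the sublinear data regime". arXiv:1805.01626.

Kunisky, D. (2023). "Generic MANOVA limit theorems for products of projections". arXiv preprint.

Niu, C., Liao, Z., Ling, Z. and Mahoney, M.W. (2025). "Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton". *International Conference on Machine Learning*.

van de Geer, S. (1995). "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes". *Ann. Statist.*, **23**, 1779-1801.

von Soosten, P. and Warzel, S. (2019). "Random characteristics for Wigner matrices". *Electron. Commun. Probab.*, **24**.

Xu, C., Chen, J. and Mantel, H. (2010). "Smoothly clipped absolute deviation in analysis of survey data". *Proceedings of the Survey Methods Section*, Statistical Society of Canada.

Xu, C., Chen, J. and Mantel, H. (2013). "Pseudo-likelihood-based Bayesian information criterion for variable selection in survey data". *Survey Methodology*, **39**, 303-321.
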